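\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[unicode,hidelinks]{hyperref}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convex Cones Whose Optimal Barrier Parameter Equals the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cones with Maximal Barrier Parameter}
\institute{}
\maketitle

\begin{abstract}
The canonical barrier on a proper convex cone $K\subset\R^n$ has parameter $n$. We determine the cones on which no self-concordant barrier does better. They are exactly the cones containing increasing paths whose length in the Thompson metric is arbitrarily close to $n$ times the distance between their endpoints. On every other cone we construct a logarithmically homogeneous barrier with parameter less than $n$. For $n\le4$ we show that the parameter $n$ is optimal if and only if linear images of $K$ converge to the nonnegative orthant. This fails for every $n\ge5$: there are cones with optimal parameter $n$ whose linear images do not accumulate at any proper polyhedral cone.

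\keywords{Convex cones \and Conic optimization \and Canonical barrier \and Barrier parameter \and Thompson metric}
\end{abstract}

\section{Introduction}

The iteration bound of an interior-point method is proportional to the square root of the parameter of its barrier \cite{NN}. On a homogeneous cone the smallest possible parameter is the rank \cite{GT}. Few other exact values are known; the one for the three-dimensional power cone was found only recently \cite{ZFD}.

Every proper convex cone $K\subset\R^n$ has a barrier with parameter $n$. One such barrier is the canonical barrier, which solves $\det F''=e^{2F}$ \cite{Hil14,Fox}. Another is the universal barrier
\begin{equation}\label{eq:universal}
 F(x)=\log\int_{K^*}e^{-\langle x,y\rangle}\,dy,
\end{equation}
see \cite{NN,Guler,BE,LY}. Valiakhmetov, Obzherin, Chernov, and Hildebrand \cite{VOCH} reduce the computation of the canonical barrier to an ordinary differential equation on six families of cones in $\R^4$. Their work raises the question of when the parameter $n$ is the best one available.

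It is the best one on the orthant $\R^n_+$ \cite{NN}, and also on every cone whose linear images converge to $\R^n_+$. Further lower bounds are given in \cite{Nes,Hil13,ZFD,PH}. A converse requires the construction of a better barrier on all remaining cones. In dimension three it suffices to rescale the canonical barrier; this is essentially contained in the curvature estimate of Benoist and Hulin \cite{BH}. From dimension four on, rescaling is not enough. If $\mathcal L_3$ is the three-dimensional Lorentz cone, then $\R_+\times\mathcal L_3$ has optimal parameter $3$, but no multiple of its canonical or universal barrier has parameter below $4$.

In this paper we settle the equality case of the bound $n$ in all dimensions. The criterion involves only the order defined by $K$ (Theorem~\ref{thm:main}). We then show that the orthant is the only obstruction for $n\le4$ (Theorem~\ref{thm:four}), and that it is not the only one for any $n\ge5$ (Theorem~\ref{thm:five}). Among the six families of \cite{VOCH}, the parameter $4$ is optimal precisely on the exponential-power cones.

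The improved barrier is a perturbation of \eqref{eq:universal}. Its construction relies on the third-moment inequality of Bubeck and Eldan \cite{BE} and on Benz\'ecri's compactness theorem \cite{Ben}. The main additional observation is that one step of the Gibbs sampler on $K\times K^*$ turns a first-order inequality into the third-order inequality required for self-concordance.

\section{Preliminaries}

All cones are proper, that is, closed, convex, pointed, and with nonempty interior $K^\circ$. The dual cone $K^*$ consists of the linear functionals that are nonnegative on $K$. We write $x\le y$ if $y-x\in K$. Each $z\in K^\circ$ defines a norm
\[
 |v|_z=\min\{r:\ -rz\le v\le rz\}=\max_{g\in K^*\setminus\{0\}}\frac{|g(v)|}{g(z)},
\]
which decreases when $z$ increases. Its dual norm is $|\cdot|_z^*$. For $x,y\in K^\circ$ put
\[
 d(x,y)=\log|y|_x,\qquad d_T(x,y)=\max\{d(x,y),d(y,x)\}.
\]
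Here $d_T$ is the Thompson metric \cite{Tho}, and Lipschitz continuity always refers to it. For $x\le y=x+u$ we have
\begin{equation}\label{eq:length}
 d_T(x,y)=d(x,y)=\log(1+|u|_x)=\int_0^1|u|_{x+tu}\,dt .
\end{equation}
Joining arbitrary $x,y$ to $e^{d_T(x,y)}x$ by segments gives a path of length at most $3d_T(x,y)$ in the norms $|\cdot|_z$.

A \emph{barrier with parameter $\nu$} is a convex $C^3$ function $H$ on $K^\circ$ which tends to $+\infty$ at $\partial K$ and satisfies
\[
 |H'''[u,u,u]|\le2H''[u,u]^{3/2},\qquad H'[u]^2\le\nu H''[u,u].
\]
The second inequality is automatic if $H$ is logarithmically homogeneous, that is, if $H(\lambda x)=H(x)-\nu\log\lambda$. Every barrier with parameter $\nu$ satisfies \cite[Chapter~2]{NN}
\begin{equation}\label{eq:standard}
\begin{gathered}
 |v|_x^2\le H''(x)[v,v]\quad(v\in\R^n),\qquad -H'(x)[x]\le\nu,\\
 H''(x)[u,u]^{1/2}\le-H'(x)[u]\quad(u\in K).
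\end{gathered}
\end{equation}
Let $\nu(K)$ be the infimum of the parameters of all barriers on $K$, and let $\nu_h(K)$ be the infimum over the logarithmically homogeneous ones.

We write $K_j\to L$ if the intersections with the unit ball converge in the Hausdorff metric and $L$ is proper. Then $K_j^*\to L^*$, and the norms $|\cdot|_z$ converge locally uniformly for $z\in L^\circ$. We call $L$ a \emph{limit of $K$} if $A_jK\to L$ for some $A_j\in GL_n(\R)$. A limit of a limit of $K$ is again a limit of $K$.

\begin{lemma}[Benz\'ecri \cite{Ben}]\label{lem:compact}
Let $K_j\subset\R^n$ be cones and $z_j\in K_j^\circ$. Along a subsequence there are $A_j\in GL_n(\R)$ such that $A_jK_j\to L$ and $A_jz_j\to z\in L^\circ$.
\end{lemma}

\section{Chains and the Barrier Parameter}\label{sec:statement}

A \emph{chain} is a sequence $x_0\le x_1\le\dots\le x_N$ in $K^\circ$. Its length is $\sum_jd(x_{j-1},x_j)$. Define
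\[
 \kappa(K)=\sup\frac{\sum_{j=1}^Nd(x_{j-1},x_j)}{d(x_0,x_N)},
\]
where the supremum is over all chains with $x_0\ne x_N$. On $\R^n_+$ the ratio $n$ is reached by doubling the coordinates one at a time.

\begin{theorem}\label{thm:main}
Every cone $K\subset\R^n$ satisfies $\kappa(K)\le\nu(K)\le\nu_h(K)\le n$, and
\[
 \nu(K)=n\iff\nu_h(K)=n\iff\kappa(K)=n .
\]
More precisely, for every $\delta>0$ there is $\eps=\eps(n,\delta)>0$ such that $\kappa(K)\le n-\delta$ implies $\nu_h(K)\le n-\eps$.
\end{theorem}

\begin{theorem}\label{thm:four}
Let $n\le4$. Then $\nu(K)=n$ if and only if $\R^n_+$ is a limit of $K$.
\end{theorem}

\begin{theorem}\label{thm:five}
For every $n\ge5$ there is a cone $K\subset\R^n$ with $\nu(K)=n$ which has no polyhedral limit.
\end{theorem}

The proofs use a notion dual to chains. A \emph{$(\rho,C)$-potential} is a function $\Phi:K^\circ\to\R$ such that
\[
 \Phi(\lambda x)=\Phi(x)+\rho\log\lambda,\qquad
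 \Phi(y)-\Phi(x)\ge d(x,y)-C\quad\text{for }x\le y.
\]
No smoothness or concavity is required.

\begin{lemma}[Elementary bounds]\label{lem:easy}
We have $\kappa(K)\le\nu(K)$. For every $\rho\ge\kappa(K)$ there is a $(\rho,0)$-potential. If $\R^n_+$ is a limit of $K$, then $\kappa(K)=n$.
\end{lemma}
\begin{proof}
Let $H$ be a barrier with parameter $\nu$. By \eqref{eq:length} and \eqref{eq:standard}, $H(x)-H(y)\ge d(x,y)$ for $x\le y$. Given a chain, put $\Lambda=|x_N|_{x_0}$. Its length is at most
\[
 H(x_0)-H(x_N)\le H(x_0)-H(\Lambda x_0)\le\nu\log\Lambda .
\]
This proves the first claim. It is an integrated form of the usual argument with recession directions \cite{Nes}.

For the second claim we use the longest-path construction. Fix $o\in K^\circ$, and let $\Phi(x)$ be the supremum of $\rho\log\lambda$ plus the length of a chain from $\lambda o$ to $x$, over all $\lambda>0$ and all such chains. Then $\Phi(x)\le\rho\,d(o,x)<\infty$. Scaling a chain gives the first property of a potential, and appending a point gives the second.

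Finally, let $x_k=(1+\eta)^k(2,\dots,2,1,\dots,1)$, with $k$ entries equal to $2$, for $0\le k\le n$. The increments lie in the interior of $\R^n_+$, so these points form a chain in every nearby cone. In $\R^n_+$ the ratio of this chain tends to $n$ as $\eta\downarrow0$. \qed
\end{proof}

\section{Construction of an Improved Barrier}\label{sec:construction}

In this section $F$ is the function \eqref{eq:universal}. For a $C^3$ function $H$ put
\[
 S_H(x,u)=3H''(x)[u,u]+H'''(x)[u,u,u].
\]
This expression is linear in $H$. Suppose that $H''(x)\succ0$ and that every ray from the origin contains a vector $u$ with $S_H(x,u)\ge1$. Then the self-concordance inequality holds at $x$, because with $a=H''(x)[u,u]$ we have
\begin{equation}\label{eq:linear}
 -H'''(x)[u,u,u]\le3a-1\le2a^{3/2}.
\end{equation}

\subsection{Directions of equality}

The inequality in the next lemma is due to Bubeck and Eldan \cite{BE}. To obtain its equality case we use the standard method of counting sign changes, as in \cite{Eitan}.

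\begin{lemma}[Splitting]\label{lem:split}
If $F''(x)[u,u]=1$, then $S_F(x,u)\ge1$. If equality holds, then $K=\R_+u\oplus K'$, where $K'$ is a cone in a hyperplane and $x-u$ lies in its relative interior.
\end{lemma}
\begin{proof}
Let $Y$ have density $e^{-\langle x,y\rangle-F(x)}$ on $K^*$, and put $X=\langle u,Y\rangle$. Then $X$ has variance $1$, and $S_F(x,u)=3-\mathbb E(X-\mathbb EX)^3$. By Pr\'ekopa's theorem the density $\varphi$ of $X$ is log-concave.

Put $c=\mathbb EX-1$ and $\psi(s)=e^{c-s}\one_{s\ge c}$. The densities $\varphi,\psi$ have the same moments of order at most two. We have $\varphi\ge\psi$ on $(-\infty,c)$, and $\{s>c:\varphi(s)>\psi(s)\}$ is an interval with endpoints $c_1\le c_2$, or is empty. If it is empty, then $(s-c)(\varphi-\psi)$ has constant sign and integral zero. If $c_2=\infty$, the same holds for $(s-c)(s-c_1)(\varphi-\psi)$. In both cases $\varphi=\psi$ almost everywhere. Otherwise
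\[
 (s-c)(s-c_1)(s-c_2)(\varphi-\psi)\le0 .
\]
Hence the third central moment of $\varphi$ is at most that of $\psi$, which is $2$, and equality forces $\varphi=\psi$.

Suppose that $\varphi=\psi$. The support of $X$ is invariant under dilations, so $c=0$ and $u\in K$. The expectation $\mathbb Ee^{tX}$ is finite exactly for $t<1$, so $x-u\in\partial K$. Choose $y_0\in K^*$ with $\langle x,y_0\rangle=\langle u,y_0\rangle=1$. The closed convex sets
\[
 E_s=\{y\in u^\perp:\ y+sy_0\in K^*\},\qquad s\ge0,
\]
increase with $s$. The integral of $e^{-\langle x,y\rangle}$ over $E_s$ is a constant multiple of $e^s\varphi(s)=1$. Therefore the sets $E_s$ with $s>0$ coincide, and by closedness they equal $E_0$. Thus $K^*=\R_+y_0\oplus E_0$. Dualizing gives the claim with $K'=K\cap y_0^\perp$. \qed
\end{proof}

\subsection{Smoothing of potentials}

For a Lipschitz function $\psi$ on $(K^*)^\circ$ define
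\[
 (T_K\psi)(x)=\int_{K^*}\psi(y)\,e^{-\langle x,y\rangle-F(x)}\,dy,\qquad x\in K^\circ .
\]
The operator $P=T_KT_{K^*}$ acts on functions on $K^\circ$. It is the Gibbs sampler for the density $e^{-\langle x,y\rangle}$ on $K\times K^*$. It preserves constants and commutes with linear isomorphisms.

\begin{lemma}[Regularity]\label{lem:smooth}
\textup{(a)} Let $K_j\to K$, and let $\psi_j$ be uniformly Lipschitz functions on $(K_j^*)^\circ$ converging pointwise to $\psi$ on $(K^*)^\circ$. Then $T_{K_j}\psi_j\to T_K\psi$ locally uniformly on $K^\circ$, with all derivatives. The universal barriers converge in the same sense.

\textup{(b)} If $\psi$ is $1$-Lipschitz, then the derivatives of $T_K\psi$ of orders $1,2,3$ at $x$ are bounded, in the norm $|\cdot|_x$, by a constant $c_n$. In particular, $T_K\psi$ is $3c_n$-Lipschitz.
\end{lemma}
\begin{proof}
(a) Comparison with a fixed point of $(K^*)^\circ$ gives, for large $j$,
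\[
 |\psi_j(y)|\le c\left(1+\log^+\|y\|+\log^+\frac1{\dist(y,\partial K_j^*)}\right).
\]
The points of a convex set which lie within distance $\delta$ of its boundary and have norm at most $R$ fill a volume $O(\delta R^{n-1})$. Hence, for every $a>0$, the functions $\psi_j\one_{K_j^*}e^{-a\|y\|}$ are bounded in $L^2$. They converge almost everywhere and, as $a$ is arbitrary, also in $L^1$. For $x$ in a compact subset of $K^\circ$ and large $j$ we have $\langle x,y\rangle\ge2a\|y\|$ on $K_j^*$, for some $a>0$. So the Laplace transforms of $\psi_j\one_{K_j^*}$ and of $\one_{K_j^*}$ converge with all derivatives.

(b) Suppose that the derivatives are unbounded along a sequence $(K_j,x_j,\psi_j)$. By Lemma~\ref{lem:compact} we may assume that $(K_j,x_j)$ converges. After subtracting constants and passing to a subsequence, $\psi_j$ converges as well. This contradicts (a). \qed
\end{proof}

On the cone $\R_+$ the sampler multiplies a point by the ratio of two independent standard exponential variables. The logarithm of this ratio has the density $k(s)=e^s/(1+e^s)^2$, which satisfies
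\begin{equation}\label{eq:logistic}
 k-k''=6k^2\ge0,\qquad \int(k-k'')=1 .
\end{equation}
Let $k_N$ be the $N$-fold convolution of $k$. It is even and log-concave, so $\|k_N'\|_{L^1}=2k_N(0)$. By Fourier inversion, $k_N(0)\to0$.

\begin{lemma}[Third-order inequality]\label{lem:third}
Let $K=\R_+u\oplus K'$ and $x=u+x'\in K^\circ$ with $x'\in K'$. If $\Phi$ is a Lipschitz $(\rho,C)$-potential and $H=-P^{N+1}\Phi$, then
\[
 S_H(x,u)\ge1-2Ck_N(0).
\]
\end{lemma}
\begin{proof}
Put $\gamma(\tau)=(P^{N+1}\Phi)(e^\tau u+x')$. Differentiating $H(x+tu)=-\gamma(\log(1+t))$ gives
\[
 S_H(x,u)=\gamma'(0)-\gamma'''(0).
\]
The sampler moves the two factors independently. Hence $\gamma=k*k_N*\varphi$, where $\varphi(\tau)=\mathbb E\,\Phi(e^\tau u+Z)$ and $Z$ is a random point of $K'$ whose law does not depend on $\tau$. The function $\varphi$ is Lipschitz, and $\varphi(\tau')-\varphi(\tau)\ge\tau'-\tau-C$ for $\tau'\ge\tau$. Thus $\varphi(\tau)-\tau$ differs by at most $C$ from the nondecreasing function $\sup_{s\le\tau}(\varphi(s)-s)$. It follows that $(k_N*\varphi)'\ge1-2Ck_N(0)$. Now apply \eqref{eq:logistic} to $\gamma'-\gamma'''=(k-k'')*(k_N*\varphi)'$. \qed
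\end{proof}

\subsection{The perturbation}

\begin{proposition}\label{prop:improve}
For all $n$, $\rho<n$, and $C\ge0$ there is $\nu<n$ such that every cone $K\subset\R^n$ with a $(\rho,C)$-potential satisfies $\nu_h(K)\le\nu$. Moreover, $\nu_h(K)<n$ whenever no limit of $K$ has a ray as a direct summand.
\end{proposition}
\begin{proof}
Replace the potential $\Phi(y)$ by $\sup_{x\le y}\Phi(x)$. This changes it by at most $C$, so we obtain a monotone $(\rho,2C)$-potential. Monotonicity and homogeneity make it $\rho$-Lipschitz. Choose $\theta>1$ with $\theta\rho<n$, and then $N$ with $\theta(1-4Ck_N(0))>1$. Set
\[
 G=-\theta P^{N+1}\Phi,\qquad F_\eps=(1-\eps)F+\eps G .
\]
The function $F_\eps$ is logarithmically homogeneous with parameter $n-\eps(n-\theta\rho)$. We show that it is a barrier for some $\eps>0$ depending only on $n,\rho,C$.

By repeated use of Lemma~\ref{lem:smooth}(b), the forms $G''$ and $G'''$ are uniformly bounded in the norms $|\cdot|_x$. By \eqref{eq:standard} they are then uniformly bounded on the unit spheres of $F''$. For small $\eps$ the function $F_\eps-F/2$ is therefore convex. Hence $F_\eps''\succ0$, and $F_\eps\to+\infty$ at $\partial K$.

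By \eqref{eq:linear} it remains to prove that $S_{F_\eps}(x,u)\ge1$ whenever $F''(x)[u,u]=1$. Suppose that this fails for a sequence $(K_j,\Phi_j,x_j,u_j,\eps_j)$ with $\eps_j\to0$. Writing $F_j,G_j$ for the corresponding functions, we have
\[
 (1-\eps_j)S_{F_j}(x_j,u_j)+\eps_jS_{G_j}(x_j,u_j)<1 .
\]
Here $S_{F_j}(x_j,u_j)\ge1$, and $S_{G_j}(x_j,u_j)$ is bounded. Consequently
\[
 S_{F_j}(x_j,u_j)\to1,\qquad S_{G_j}(x_j,u_j)<1 .
\]
By Lemma~\ref{lem:compact} and the Arzel\`a--Ascoli theorem we may assume that $K_j$, $x_j$, $u_j$, and $\Phi_j-\Phi_j(x_j)$ converge to $L,x,u,\Phi$. The function $\Phi$ is a Lipschitz $(\rho,2C)$-potential on $L$. Indeed, the required inequality passes to the limit for increments in $L^\circ$, and it extends to all increments by continuity.

By Lemma~\ref{lem:smooth}(a), the functions $F,G$ associated with $(L,\Phi)$ satisfy $F''(x)[u,u]=1$, $S_F(x,u)=1$, and $S_G(x,u)\le1$. Lemma~\ref{lem:split} shows that $L$ splits off the ray $\R_+u$. Lemma~\ref{lem:third} then gives $S_G(x,u)\ge\theta(1-4Ck_N(0))>1$, a contradiction.

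For the last assertion, run the same argument with $K_j=K$ and $G=0$. The splitting of $L$ is then already a contradiction. \qed
\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:easy} and Proposition~\ref{prop:improve} with $\rho=n-\delta$ and $C=0$.

\section{Cones of Dimension at Most Four}\label{sec:four}

One implication of Theorem~\ref{thm:four} is in Lemma~\ref{lem:easy}. For $n\le3$ the other follows from Proposition~\ref{prop:improve}, since a cone with a ray as a direct summand is then an orthant. For $n=4$ it follows from Proposition~\ref{prop:improve} and the next statement.

\begin{proposition}\label{prop:four}
If $\R^4_+$ is not a limit of $K\subset\R^4$, then $K$ has a $(\frac72,C)$-potential for some $C$.
\end{proposition}

We fix such a cone for the rest of the section. The symbol $O(1)$ denotes a quantity bounded in terms of $K$ alone. The dimension enters only through the following lemma.

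\begin{lemma}[Two vectors and two functionals]\label{lem:two}
There is $\eps\in(0,\frac14)$ with the following property. Let $z\in K^\circ$, $u_1,u_2\in K$, and $g_1,g_2\in K^*$ satisfy $|u_i|_z=g_i(z)=1$ and $g_i(u_j)\le\eps$ for all $i,j$. Then $|u_1-u_2|_z\le\frac18$ or $|g_1-g_2|_z^*\le\frac18$.
\end{lemma}
\begin{proof}
Otherwise Lemma~\ref{lem:compact} gives a limit $L$ of $K$, linearly independent $u_1,u_2\in L$, and linearly independent $g_1,g_2\in L^*$ with $g_i(u_j)=0$. The plane $U$ spanned by $u_1,u_2$ equals $\ker g_1\cap\ker g_2$. Write $\R^4=U\oplus V$, let $\pi$ be the projection onto $V$, and put $A_t(u,v)=(tu,v)$.

As $t\downarrow0$, the cones $A_tL=\{(u,v):(u,tv)\in L\}$ converge to $(L\cap U)\times\cl\pi(L)$. Indeed, all accumulation points lie in this product. Conversely, if $u\in L\cap U$ and $(u',v)\in L$, then $(u+tu',v)\in A_tL$. Both factors are proper cones in a plane: the first contains $u_1,u_2$, and $g_1,g_2$ are nonnegative on the second. So the product is an orthant, a contradiction. \qed
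\end{proof}

\subsection{Definition of the potential}

Fix $o\in K^\circ$. Let $m(z)$ and $M(z)$ be the minimum and the maximum of $\log(g(z)/g(o))$ over $g\in K^*\setminus\{0\}$. These functions are monotone and $1$-Lipschitz, and
\[
 e^{m(z+to)}=e^{m(z)}+t,\qquad e^{M(z+to)}=e^{M(z)}+t,\qquad |o|_z=e^{-m(z)}.
\]
Write $p\preceq q$ if $q\in p+\R_+o$. In this case $p\le q\le e^{m(q)-m(p)}p$, so
\begin{equation}\label{eq:decay}
 e^{m(p)-m(q)}|v|_p\le|v|_q\le|v|_p\qquad(v\in\R^4).
\end{equation}
For $p,q\in K^\circ$ and $w\in K$ put
\[
 W(p,q,w)=\log\frac{1+|w|_p}{1+|w|_q}-\big[m(p+w)-m(p)\big]-\big[M(q)-M(p)\big].
\]
With $\eps$ from Lemma~\ref{lem:two}, let $\ell=\log(2/\eps)$ and $B=2\ell+5$. Define
\[
 \Theta(y)=\sup\sum_j\big(W(p_j,q_j,w_j)-B\big),
\]
where the supremum is over all finite, possibly empty, families with $w_j\in K$ and $y\preceq p_1\preceq q_1\preceq p_2\preceq\cdots$. For $y\preceq z$, let $\Theta(y,z)$ be the same supremum restricted to $q_j\preceq z$.

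By \eqref{eq:decay}, $W(p,q,w)\le(M-m)(p)-(M-m)(q)$ for $p\preceq q$. Since $M-m$ is nonnegative and nonincreasing in the direction $o$, we get $0\le\Theta\le M-m$. Also $\Theta(\lambda y)=\Theta(y)$. We shall prove Proposition~\ref{prop:four} with
\begin{equation}\label{eq:Phi}
 \Phi=\tfrac52M+m-\Theta .
\end{equation}

Given $p\preceq q$ and $w\in K$, put $\hat p=p+e^{m(p+w)}o$. Let $p\preceq z\preceq q$. If $z\preceq\hat p$, then \eqref{eq:decay} gives
\begin{equation}\label{eq:early}
 W(p,q,w)-W(z,q,w)\le m(z+w)-m(p+w)\le\log2 .
\end{equation}
If $\hat p\preceq z$, then
\begin{equation}\label{eq:late}
 W(p,q,w)-W(p,z,w)-W(z,q,w)=m(z+w)-m(z)\le\log2 .
\end{equation}
Cutting at most one member of a family at $z$, we obtain
\begin{equation}\label{eq:cut}
 \Theta(y)=\Theta(y,z)+\Theta(z)+O(1)\qquad(y\preceq z).
\end{equation}

Suppose now that $W(p,q,w)\ge B$. Since $W(q,q,w)\le0$, inequality \eqref{eq:early} shows that $\hat p\preceq q$ and $W(\hat p,q,w)\ge W(p,q,w)-1$. Hence
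\begin{equation}\label{eq:large}
 |w|_{\hat p}\ge\frac2\eps,\qquad
 \log\frac{|w|_{\hat p}}{|w|_q}\ge W(p,q,w)-1\ge B-1 .
\end{equation}
Let $g_0\in K^*$ attain $m(\hat p+w)$, and normalize it by $g_0(\hat p)=1$. By \eqref{eq:late} we have $g_0(\hat p+w)\le2e^{m(\hat p)}g_0(o)\le2$. Therefore
\begin{equation}\label{eq:g0}
 g_0(w)\le1,\qquad g_0(o)\ge\tfrac12|o|_{\hat p},\qquad
 g_0(z)\ge\tfrac12e^{m(z)-m(\hat p)}\quad(z\in K^\circ).
\end{equation}

\subsection{Contraction and comparison}

\begin{lemma}[Contraction]\label{lem:contract}
Let $p\preceq q$ and $W(p,q,w)\ge B$. For every $v\in\R^4$ there is $\tau\in\R$ with $|\tau|\le|v|_p$ and $|v-\tau p|_q\le\frac14|v|_p$.
\end{lemma}
\begin{proof}
Assume $|v|_p=1$. Put $u_1=o/|o|_{\hat p}$, $u_2=w/|w|_{\hat p}$, and
\[
 \mathcal G=\{g\in K^*:\ g(\hat p)=1,\ g(q)\le8g(p)\}.
\]
By \eqref{eq:decay} and \eqref{eq:large}, $|u_1|_q\le|u_2|_q\le e^{1-B}$. So $g(u_i)\le8e^{1-B}\le\eps$ for $g\in\mathcal G$. By \eqref{eq:g0}, $g_0(u_1-u_2)>\frac18$. Lemma~\ref{lem:two} shows that $\mathcal G$ has diameter at most $\frac18$ in the norm $|\cdot|^*_{\hat p}$.

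Take $\tau=g_1(v)/g_1(p)$ for some $g_1\in\mathcal G$, or $\tau=0$ if $\mathcal G$ is empty. The vector $v'=v-\tau p$ satisfies $|v'|_{\hat p}\le|v'|_p\le2$. For $g\in\mathcal G$ we get $|g(v')|=|(g-g_1)(v')|\le\frac14\le\frac14g(q)$. For every other $g\in K^*$ with $g(\hat p)=1$ we get $|g(v')|\le2g(p)\le\frac14g(q)$. \qed
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
There is a constant $c$ such that $|\Theta(y)-\Theta(y')|\le c\,(1+d_T(y,y'))$ for all $y,y'\in K^\circ$.
\end{lemma}
\begin{proof}
It suffices to show that $\Theta(y')\ge\Theta(y)-O(1)$ when $|y'-y|_y\le\frac12$. Take a family $(p_j,q_j,w_j)$ for $y$. We may discard the members with $W<B$. Put $\lambda_1=1$ and $v_1=y'-y$. Given $v_j$, take $\tau_j$ from Lemma~\ref{lem:contract} for the $j$-th member, and set
\[
 \lambda_{j+1}=\lambda_j(1+\tau_j),\qquad v_{j+1}=\frac{v_j-\tau_jp_j}{1+\tau_j}.
\]
By induction, $|\tau_j|\le|v_j|_{p_j}\le2^{-j}$ and $|v_{j+1}|_{q_j}\le2^{-j-1}$. The points
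\[
 p_j'=\lambda_j(p_j+v_j)=\lambda_{j+1}(p_j+v_{j+1}),\qquad q_j'=\lambda_{j+1}(q_j+v_{j+1})
\]
satisfy $y'\preceq p_1'\preceq q_1'\preceq p_2'\preceq\cdots$. After division by $\lambda_{j+1}$ they are within distance $O(2^{-j})$ of $p_j$ and $q_j$. The function $W$ is invariant under a common scaling of its arguments, and it is uniformly Lipschitz in the first two. Hence $W(p_j',q_j',\lambda_{j+1}w_j)=W(p_j,q_j,w_j)+O(2^{-j})$. The errors are summable. \qed
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Let $a,b\in K$ with $a+b\in K^\circ$. Let $t\ge0$ be minimal such that $b\le9(a+to)$ or $a\le9(b+to)$. If the first inequality holds, then $\Theta(a+b)=\Theta(a+to)+O(1)$.
\end{lemma}
\begin{proof}
Put $z=a+b+to$. Then $z/10\le a+to\le z$. By \eqref{eq:cut} and Lemma~\ref{lem:stable} it suffices to show that $\Theta(a+b,z)=0$.

Otherwise $W(p,q,w)\ge B$ for some $w$ and some $a+b\preceq p\preceq q\preceq z$. Then $t>0$, and minimality gives $|a|_z,|b|_z\ge\frac9{10}$. The same bounds hold at $q$. Choose $g_1,g_2\in K^*$ with $g_i(q)=1$ and $g_1(a),g_2(b)\ge\frac9{10}$. The vector $v=a-b$ satisfies $|v|_p\le1$, $g_1(v)\ge\frac45$, and $g_2(v)\le-\frac45$. Hence $|v-\tau p|_q\ge\frac45$ for every $\tau$, which contradicts Lemma~\ref{lem:contract}. \qed
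\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $p\preceq q$, $x\in K^\circ$, and $g\in K^*\setminus\{0\}$ satisfy $g(q)\le2g(p)$ and $g(x)\le\eps|x|_q\,g(p)$. Then
\[
 \Theta(p,q)\le\tfrac32\log\frac{|x|_p}{|x|_q}.
\]
\end{lemma}
\begin{proof}
The hypotheses pass to subsegments of $[p,q]$. It is therefore enough to bound $W(p,q,w)-B$ by the right-hand side, and we may assume $W(p,q,w)\ge B$. For $\hat p\preceq z\preceq q$ put
\[
 a(z)=\log\frac{|w|_{\hat p}}{|w|_z},\qquad b(z)=\log\frac{|x|_{\hat p}}{|x|_z},\qquad \mu(z)=m(z)-m(\hat p).
\]
By \eqref{eq:decay}, the continuous functions $a$, $b$, $\mu-a$, $\mu-b$ are nondecreasing. They vanish at $\hat p$. By \eqref{eq:large} there is a point $z_2$ with $a(z_2)=a(q)-\ell$. We claim that
\begin{equation}\label{eq:claim}
 a(z_2)\le\tfrac32b(z_2)+\ell+\tfrac32 .
\end{equation}
The claim gives $W(p,q,w)\le a(q)+1\le\frac32b(q)+B$, as required.

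If $a(z_2)-b(z_2)\le\ell$, there is nothing to prove. Otherwise choose $z_1\preceq z_2$ with $a(z_1)-b(z_1)=\ell$. For $z_1\preceq z\preceq z_2$ we have $\mu(z)-b(z)\ge\ell$. By \eqref{eq:large}, \eqref{eq:g0}, and the hypotheses,
\[
\begin{aligned}
 \frac{g_0(w)}{g_0(z)|w|_z}&\le\frac2{|w|_{\hat p}}\le\eps,&\qquad
 \frac{g_0(x)}{g_0(z)|x|_z}&\le2e^{b(z)-\mu(z)}\le\eps,\\
 \frac{g(w)}{g(z)|w|_z}&\le\frac{2|w|_q}{|w|_z}\le\eps,&
 \frac{g(x)}{g(z)|x|_z}&\le\eps .
\end{aligned}
\]
At the vector $\hat p$, the functional $g_0/g_0(z)$ is at most $\eps$ and $g/g(z)$ is at least $\frac12$. So their distance in $|\cdot|_z^*$ exceeds $\frac18$. By Lemma~\ref{lem:two}, the vectors $w/|w|_z$ and $x/|x|_z$ are within distance $\frac18$ in $|\cdot|_z$, and hence in $|\cdot|_{z'}$ for all $z'\succeq z$. Thus
\[
 e^{a(z)-a(z')}\ge e^{b(z)-b(z')}-\tfrac18 .
\]
Since $e^{-1}-\frac18>e^{-3/2}$, the function $a$ grows by at most $\frac32$ on every subsegment of $[z_1,z_2]$ on which $b$ grows by at most $1$. Hence $a(z_2)-a(z_1)\le\frac32(b(z_2)-b(z_1)+1)$, and \eqref{eq:claim} follows. \qed
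\end{proof}

\subsection{Proof of Proposition~\ref{prop:four}}

The function \eqref{eq:Phi} is homogeneous with $\rho=\frac72$. Let $x\le y=x+u$, and put $y_s=x+su$ for $0\le s\le1$. Let $t_1(s)$ and $t_2(s)$ be the least $t\ge0$ such that
\[
 su\le9(x+to)\qquad\text{and}\qquad x\le9(su+to),
\]
respectively. Both functions are continuous, $t_1$ is nondecreasing and vanishes near $0$, and $t_2$ is nonincreasing. Let $s_0$ be the largest $s\in(0,1]$ with $t_1(s)\le t_2(s)$, and put $s_1=\min\{1,2s_0/\eps\}$. It suffices to prove
\begin{equation}\label{eq:goal}
 \Phi(y_{s'})-\Phi(y_s)\ge d(y_s,y_{s'})-O(1)
\end{equation}
for each of the three intervals $[s,s']=[0,s_0]$, $[s_0,s_1]$, $[s_1,1]$.

\paragraph{First interval.}
Put $z=x+t_1(s_0)o$. Lemma~\ref{lem:merge} gives $\Theta(y_{s_0})=\Theta(z)+O(1)$, and by definition $\Theta(x)\ge W(x,z,s_0u)-B+\Theta(z)$. We have $|s_0u|_z\le9$. Also $t_1(s_0)\le e^{M(y_{s_0})}$, so $M(z)\le M(y_{s_0})+\log2$. Consequently
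\[
 \Theta(x)-\Theta(y_{s_0})\ge d(x,y_{s_0})-\big[(m+M)(y_{s_0})-(m+M)(x)\big]-O(1).
\]
Since $M$ is monotone, \eqref{eq:goal} follows.

\paragraph{Second interval.}
Here $d_T(y_{s_0},y_{s_1})\le\log(2/\eps)$, so \eqref{eq:goal} follows from Lemma~\ref{lem:stable}.

\paragraph{Third interval.}
We may assume $s_1<1$. Put $r=2s_0=\eps s_1$ and
\[
 p=u+t_2(1)\,o,\qquad q=u+\frac{t_2(s_1)}{s_1}\,o .
\]
Then $p\preceq q$. Since $t_2<t_1$ on $(s_0,1]$, Lemma~\ref{lem:merge} gives $\Theta(y)=\Theta(p)+O(1)$ and $\Theta(y_{s_1})=\Theta(q)+O(1)$. For the same reason there is $g\in K^*$ with $g(ru)>9g(x+t_2(r)o)$. It follows that
\begin{equation}\label{eq:gstar}
 g(x)\le\eps s_1g(u),\qquad \frac{t_2(s_1)}{s_1}\,g(o)\le g(u).
\end{equation}
If $t_2(s_1)=0$, then $p=q$ and $\Theta(p,q)=0$. Otherwise $|x|_q=9s_1$ and $|x|_p\le9$, and \eqref{eq:gstar} verifies the hypotheses of Lemma~\ref{lem:compare}. In both cases \eqref{eq:cut} yields
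\[
 \Theta(y)-\Theta(y_{s_1})\le\tfrac32\log(1/s_1)+O(1).
\]
By \eqref{eq:gstar} we also have $q\le2|u|_o\,o$. Since $y_{s_1}\le10s_1q$ and $M(y)\ge\log|u|_o$, we obtain
\[
 M(y)-M(y_{s_1})\ge\log(1/s_1)-\log20 .
\]
Therefore $\Phi(y)-\Phi(y_{s_1})\ge\log(1/s_1)-O(1)$. As $d(y_{s_1},y)\le\log(1/s_1)$, this proves \eqref{eq:goal}. Proposition~\ref{prop:four} and Theorem~\ref{thm:four} follow. \qed

\section{Explicit Cones}\label{sec:five}

We first prove Theorem~\ref{thm:five} with a cone of the form
\begin{equation}\label{eq:five}
 K=\cl\{(x,w)\in\R^3\times\R^2:\ x_1,x_2,x_3>0,\ |w_1|<h_1(x),\ |w_2|<h_2(x)\}.
\end{equation}
The functions $h_j$ are weighted geometric means with slowly varying exponents. At every point at least one of them is uniformly curved, and this excludes polyhedral limits. Along certain long paths they take turns in being almost linear, and this produces long chains.

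\subsection{Construction in dimension five}

Let $\one=(1,1,1)$. We take $h_j(x)=\exp H_j(\log x)$, where $H_j:\R^3\to\R$ is smooth and $H_j(s+t\one)=H_j(s)+t$. The coordinates of the exponent vector $\alpha^j=\nabla H_j$ then sum to one. We require at every point:
\begin{enumerate}
\item[(A)] $\alpha^j_i>0$, and $|\partial_i\partial_kH_j|\le\frac12\alpha^j_i\alpha^j_k$ for $i\ne k$;
\item[(B)] $\max_i\alpha^j_i\le\frac23$ for at least one $j\in\{1,2\}$.
\end{enumerate}
Differentiation gives
\begin{equation}\label{eq:hess}
 -h_j''(x)[\xi,\xi]=h_j(x)\sum_{i<k}\big(\alpha_i^j\alpha_k^j+\partial_i\partial_kH_j\big)
 \left(\frac{\xi_i}{x_i}-\frac{\xi_k}{x_k}\right)^2 .
\end{equation}
Under (A), each $h_j$ is concave and homogeneous of degree one, so \eqref{eq:five} is a proper cone.

Fix $0<\eta<\frac1{12}$. Mollify the $1$-periodic function equal to $\frac23$ on $[0,\frac13]$ and to $-\frac13$ on $(\frac13,1)$, with a kernel supported in $[-\eta,\eta]$. Multiply the result by $1-\eta/2$, and let $f_1$ be a primitive. It is periodic. Put $f_2(\tau)=f_1(\tau+\frac12)$. At every point at least one of $f_1',f_2'$ is negative.

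The path through $0$, $e_1$, $e_1+e_2$, $\one$ projects to a triangle in the plane $\R^3/\R\one$. Remove a piece of length $\eta$ from both ends of each side. Choose smooth functions $\chi_1,\chi_2,\chi_3$ from this plane to $[0,1]$, with disjoint compact supports, such that $\chi_i=1$ near the remainder of side $i$. Set
\[
 \tau_i(s)=s_i-\tfrac12\sum_{k\ne i}s_k,\qquad
 \phi_j(s)=\frac1N\sum_{i=1}^3\chi_i(s)f_j(N\tau_i(s)).
\]
On the support of $\chi_i$, the gradient of $\frac13(s_1+s_2+s_3)+\phi_j$ has the coordinate $\frac13+\chi_if_j'$ in position $i$ and $\frac13-\frac12\chi_if_j'$ in the other positions, up to an error $O(1/N)$. These numbers are at least $\eta/6$, and they are at most $\frac12$ if $f_j'<0$. Thus for large $N$ both gradients are positive and (B) holds. Moreover, on a finite union of intervals filling a proportion $\frac23-O(\eta)$ of side $i$,
\begin{equation}\label{eq:good}
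 \max\{\alpha^1_i,\alpha^2_i\}\ge1-\eta .
\end{equation}

Put $T=\log(1/\eta)$, and replace $\phi_j(s)$ by $R\phi_j(s/R)$, where $R$ is a large integer multiple of $T$. This dilates the triangle by $R$, preserves the values of the gradient, and divides the Hessian by $R$. For large $R$, condition (A) holds. If side $i$ is divided into steps $s\mapsto s+Te_i$, then a proportion $\frac23-O(\eta)$ of these steps end at points satisfying \eqref{eq:good}.

Carry out this construction for a sequence $\eta\to0$. Translate the resulting pairs $(\phi_1,\phi_2)$ so that the regions they occupy in $\R^3/\R\one$, including the triangles, are disjoint and locally finite. Let $H_j$ be $\frac13(s_1+s_2+s_3)$ plus the sum of all the translated functions $\phi_j$. Conditions (A) and (B) hold everywhere.

\subsection{Proof of Theorem~\ref{thm:five}}

\paragraph{The parameter equals five.}
Let $\kappa=\kappa(K)\le5$, take a $(\kappa,0)$-potential $\Phi$, and put $\psi(s)=\Phi(e^s,0)$. Every step satisfies $\psi(s+Te_i)-\psi(s)\ge T$.

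Suppose that $\alpha_i^1\ge1-\eta$ at $s+Te_i$; the case of $\alpha^2_i$ is symmetric. With $x=e^s$ and $x'=e^{s+Te_i}$, consider the chain
\[
 z_0=(x,0,0)\ \le\ z_1=(x+x',h_1(x'),0)\ \le\ z_2=(x+2x',0,0)\ \le\ 3(x',0,0).
\]
The $i$-th coordinate gives $d(z_0,z_1)\ge T$. By concavity, the functional $g(\xi,w)=h_1'(x')[\xi]-w_1$ belongs to $K^*$. It satisfies
\[
 g(z_1)=h_1'(x')[x]\le(e^{-T}+\eta)h_1(x')=2e^{-T}h_1(x'),\qquad g(z_2)\ge2h_1(x').
\]
So $d(z_1,z_2)\ge T$ as well, and $\psi(s+Te_i)-\psi(s)\ge2T-5\log3$.

Along the three sides of a dilated triangle, $s$ increases by $R\one$ and $\psi$ increases by $\kappa R$. Summing over the $3R/T$ steps, we obtain for small $\eta$
\[
 \kappa\ge3+3\left(\tfrac23-O(\eta)\right)\left(1-\frac{5\log3}{\log(1/\eta)}\right).
\]
Letting $\eta\to0$ gives $\kappa(K)=5$, and hence $\nu(K)=5$.

\paragraph{No limit is polyhedral.}
Let $z=(x,w)\in K^\circ$. After rescaling the coordinates and changing signs, we may assume that $x=\one$, $h_j(\one)=1$, and $w_j=1-\delta_j$ with $0<\delta_j\le1$. This preserves (A) and (B). With the exponents evaluated at $x$, put
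\[
 Q_j(\xi)=\sum_{i<k}\alpha_i^j\alpha_k^j(\xi_i-\xi_k)^2 .
\]
By (A) and $H_j''\one=0$, all partial derivatives of $\log\alpha_i^j$ are bounded by $\frac12$. On the line $x=\one+t\xi$ we have $\xi_i/x_i-\xi_k/x_k=(\xi_i-\xi_k)/(x_ix_k)$. Thus \eqref{eq:hess} gives an absolute constant $c\ge72$ such that
\[
 c^{-1}Q_j(\xi)\le-\frac{d^2}{dt^2}h_j(\one+t\xi)\le c\,Q_j(\xi)
 \qquad(|t|\le1,\ \|\xi\|_\infty\le\tfrac14).
\]
By (B), $Q_j(e_i/4)\ge\frac1{72}$ for some $i,j$. A suitable multiple $\xi$ of $e_i$ therefore satisfies $\|\xi\|_\infty\le\frac14$ and $\max_jQ_j(\xi)/\delta_j=1/c$. Say that the maximum is attained for $j=1$. Define
\[
 l_j(t)=1+t\,h_j'(\one)[\xi],\qquad \beta_j(t)=\frac{l_j(t)-h_j(\one+t\xi)}{\delta_j},
\]
and consider the affine map
\[
 Z(t,v)=\big(\one+t\xi,\ l_1(t)-\delta_1v,\ l_2(t)-\delta_2\big),\qquad Z(0,1)=z .
\]
On $[-1,1]$ we have $0\le\beta_j\le\frac12$, $c^{-2}\le\beta_1''\le1$, and $l_j(t)\ge h_j(\one+t\xi)\ge\frac34$. Hence, for $|t|\le1$ and $v\le\frac32$,
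\[
 Z(t,v)\in K\iff v\ge\beta_1(t).
\]
In particular, $|\partial_tZ|_z\le1$ and $|\partial_vZ|_z\le2$.

Now let $A_kK\to L$ and $z_\infty\in L^\circ$. Apply the construction at $A_k^{-1}z_\infty$, obtaining maps $Z_k$. Along a subsequence, $A_kZ_k$ converges to an affine map $Z_\infty$ with $Z_\infty(0,1)=z_\infty$, and the functions $\beta_1$ converge to a strictly convex function. The graph of this function is mapped into $\partial L$, so it lies in the boundary of the planar convex set $Z_\infty^{-1}(L)$. Hence $L$ is not polyhedral.

\paragraph{Higher dimensions.}
For $n>5$ take $K\times\R_+^{n-5}$. The same plane sections exclude polyhedral limits. Given a chain in $K$, continue it by multiplying each new coordinate in turn by $|x_N|_{x_0}$. This adds $n-5$ to its ratio, so $\kappa(K\times\R_+^{n-5})=n$. \qed

\subsection{The six families in dimension four}

The cones of \cite{VOCH} are given by the following inequalities. Here $\alpha,\beta,a>0$, $0<\lambda<1$, $0<\gamma<2$, and $p,q,r>1$ with $p^{-1}+q^{-1}+r^{-1}=1$. We write $\Delta=2xz-y^2$.
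\begin{enumerate}
\item Asymmetric power: $x,y,z>0$ and $-\alpha<w/(x^{1/p}y^{1/q}z^{1/r})<\beta$.
\item Rotational-power: $x,y>0$ and $\sqrt{z^2+w^2}<x^\lambda y^{1-\lambda}$.
\item Exponential-power: $y,z,w>0$ and $x<z\log(y/z)+az\log(w/z)$.
\item Exponential-quadratic: $y,z>0$ and $x<z\log(y/z)-w^2/z$.
\item Asymmetric mixed-power: $z,\Delta>0$ and $-\alpha<w/(\Delta^{\gamma/2}z^{1-\gamma})<\beta$.
\item Logarithmic-parabolic: $z,\Delta>0$ and $w<z\log(\Delta/z^2)$.
\end{enumerate}

\begin{corollary}
The exponential-power cones satisfy $\nu(K)=4$. All cones in the other five families satisfy $\nu_h(K)<4$.
\end{corollary}
\begin{proof}
In family 3, multiplying $x$ by a factor tending to zero gives the orthant $\{x\le0,\ y,z,w\ge0\}$ as a limit.

In family 2, fixing $x,y$ gives a disc. Fixing $y,z$ in family 4, or $z,w$ in families 5 and 6, gives a region bounded by a parabola. In these four families every interior point thus lies in a linear section isomorphic to $\mathcal L_3$. This property passes to limits, because $\mathcal L_3$ is homogeneous. So no limit is polyhedral.

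Family 1 has no polyhedral limit by the plane-section argument above, applied to one function $h$ with constant exponents. One takes the section at the boundary $w=\beta h$ if $w\ge0$, and at $w=-\alpha h$ otherwise. The opposite boundary does not meet the range $|t|\le1$, $v\le1+c'$, provided $c'$ and $\|\xi\|_\infty$ are small in terms of $\alpha/\beta$. The remaining constants depend only on $\alpha/\beta,p,q,r$. Now apply Theorems~\ref{thm:main} and~\ref{thm:four}. \qed
\end{proof}

\section{Conclusion}

The parameter $n$ of the canonical barrier is optimal exactly when increasing chains force it to be. In dimension at most four, such chains exist only if the orthant is a limit of the cone. From dimension five on they can be assembled from pieces lying far apart, and no polyhedral limit is needed.

The gain in Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. We do not claim that the perturbed barrier can be evaluated efficiently, or that $\kappa(K)$ determines the optimal parameter when it is smaller than $n$.

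\end{document}
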